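# The order of unification in fuzzy order-sorted feature logic: a trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy Order-Sorted Feature (OSF) logic attaches a degree to the unification of two record-like terms. When $n$ unifiable terms are combined two at a time, the final unifier is independent of the order and bracketing of the steps, but the least degree met along the way need not be. This work determines when the choice matters and how hard it is to make. We show that finite fuzzy signatures with at least two features fall into three types, distinguished by two explicit configurations of sorts. For the first type, all choices give the same degree. For the other two, deciding whether a given degree can be attained is NP-complete, and the best degree can be computed in time $2^n$ and $3^n$, respectively, up to polynomial factors. Both bases are unconditionally optimal for algorithms that observe only degrees. For arbitrary algorithms, a smaller base would give an exponential speedup for circuit satisfiability in the second case, and for CNF satisfiability with unbounded clause width in the third.

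## 1. Introduction

Order-Sorted Feature (OSF) logic describes objects by terms built from sorts, features and coreference tags. Its basic operation, unification, computes the greatest lower bound (GLB) of two terms, and underlies languages such as LOGIN and LIFE [2, 3]. Milanese and Pasi [1] made the subsumption relation between sorts fuzzy. They showed that the crisp algorithm still computes the GLB, and defined the *unification degree* as the degree to which the GLB is subsumed by both inputs. Their framework has since been applied to similarity-based reasoning and query answering [4, 5].

A reasoner seldom stops after one unification. In similarity-based resolution, for instance, it performs many and reports the minimum of their degrees [6]. This work asks whether that minimum, for the unification degree of [1], depends on how the steps are arranged, and how hard it is to find the best arrangement. We have not found this question in the literature. Weak unification is known to need extra care for proximity relations, which are not transitive [7]. The relation considered here is transitive. The difficulty is that its GLBs ignore the degrees, unlike the graded infima of fuzzy order theory [8].

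**Unification plans.** Suppose that *slasher* is subsumed by *thriller* with degree $0.5$, and that *giallo* is subsumed by both with degree $1$. Unifying *slasher* with *thriller*, and the result with *giallo*, gives steps of degrees $0.5$ and $1$. If we start from *giallo*, both steps have degree $1$. The unifier is *giallo* in either case.

We call an arrangement of the steps a *plan*. It is a binary tree with the input terms at its leaves, and its degree is the least degree of a step.

**The three types.** We isolate two configurations of sorts, *forks* and *gaps*, and prove the following classification. It holds for each fixed finite signature with at least two features, on families of $n$ unifiable terms of total size $L$.

| Type | Signature | Degree of a plan | Deciding the best degree | Time | Degree queries |
|---|---|---|---|---|---|
| I | no fork | same for all plans | in P | $L^{O(1)}$ | at most $n$ |
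| II | a fork, no gap | minimum of scores of the subsets unified | NP-complete | $2^nL^{O(1)}$ | $2^n$ |
| III | a gap | not of this form in general | NP-complete | $3^nL^{O(1)}$ | $3^n$ |

The last column concerns algorithms that see only degrees. Its exponential entries are both upper and lower bounds, up to factors polynomial in $n$.

The lower bounds come from two realization theorems. With any fork, terms of polynomial size can penalize an arbitrary circuit-defined family of intermediate subsets. With any gap, they can also constrain how a subset is split.

**Application to fuzzy logic programming.** Consider an interpreter that stores only the current unifier and the least degree so far. When several goals constrain one variable, the selection rule determines a plan. For type I this plan is irrelevant. For the other types it can change the reported degree. Moreover, there are three terms for which *every* plan reports less than the degree to which the final unifier is subsumed by the inputs. The latter degree is easy to compute if the inputs are retained, so our results say exactly when this bookkeeping can be omitted.

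**Earlier techniques.** The simulation of monotone circuits by unification is due to Dwork, Kanellakis and Mitchell [9], and the removal of negations on a slice to Berkowitz [10]. Fast subset convolution [11] has been used to optimize trees with costs on subsets, for width parameters [12] and for join ordering [13, 14]. Our algorithm for type II uses it in the same way, once the degree is shown to have this form. The constraints in our NP-hardness proof are related to forbidden rooted triples [15]. Grouping variables into blocks to change the base of an exponential follows [16].

**Structure of the paper.** Section 2 defines plans. Section 3 introduces the three types and characterizes them. Section 4 contains the realization theorems, and Section 5 the complexity results. Appendix A lists the symbols, and Appendices B–D contain the proofs.

## 2. Fuzzy OSF logic: terms and plans

In this section we recall what is needed from [1] and define the degree of a plan. We write $\wedge$ for the minimum and $[n]$ for $\{1,\dots,n\}$.

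**Definition 2.1 (Fuzzy OSF signature [1]).** A *signature* consists of a set $\mathcal F$ of features, a finite set $\mathcal S$ of sorts, and a function $R:\mathcal S^2\to[0,1]$ such that:

1. $R(s,s)=1$ and $R(s,u)\ge R(s,t)\wedge R(t,u)$;
2. the relation $s\le t$ defined by $R(s,t)>0$ is a lattice order, with GLB denoted $\sqcap$;
3. its least and greatest elements satisfy $R(\bot,s)=R(s,\top)=1$.

For $\beta\in(0,1]$ we write $s\le_\beta t$ if $R(s,t)\ge\beta$. This is a partial order contained in $\le$. Throughout, the signature is fixed and has at least two features $f,g$.

A *normal term* is viewed as a finite rooted graph. Its nodes, or *tags*, are reachable from the root and carry sorts different from $\bot$. Each tag has at most one outgoing edge per feature. A term is *coreference-free* if this graph is a tree. A *congruence* is an equivalence relation on tags such that, whenever two equivalent tags both have an edge with the same feature, the targets are equivalent.

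We use the following results of [1, Sections 5 and 6].

- The relation $R$ extends to a fuzzy partial order on normal terms, modulo term equivalence.
- If $h$ maps the tags of $\psi'$ to those of $\psi$, preserving the root and the edges and satisfying $\mathrm{sort}(hX)\le\mathrm{sort}(X)$, then $R(\psi,\psi')=\min_X R(\mathrm{sort}(hX),\mathrm{sort}(X))$.
- The GLB $\psi\sqcap\psi'$ is the quotient of the disjoint union by the least congruence identifying the roots. Each class carries the GLB of its sorts, and unification fails if this is $\bot$.

The unification degree is $\deg(\psi,\psi')=R(\psi\sqcap\psi',\psi)\wedge R(\psi\sqcap\psi',\psi')$.

Let $\psi_1,\dots,\psi_n$, with $n\ge2$, be normal terms with disjoint tags. For nonempty $C\subseteq[n]$, let $\psi_C$ be the GLB of the terms indexed by $C$. It is the quotient of their union by the least congruence $\sim_C$ identifying their roots. Let $s_C(X)$ be the sort of the class of $X$. The family is *consistent* if no class of $\sim_{[n]}$ has sort $\bot$. We consider only consistent families. For $C\subseteq D$ put

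$$w(C,D)=R(\psi_D,\psi_C)=\min_X R(s_D(X),s_C(X)),\tag{1}$$

where $X$ ranges over the tags of the terms indexed by $C$.

**Definition 2.2 (Plan).** A *plan* $P$ is a rooted binary tree whose leaves are labeled bijectively by $[n]$. We identify each node with the set of leaves below it, called a *cluster*. An *arc* is a pair $(C,D)$ with $C$ a child of $D$. The *degree* of $P$ is

$$\deg(P)=\min\{w(C,D):(C,D)\text{ is an arc of }P\}.$$

A plan is *sequential* if every internal node has a leaf as a child. The *joint degree* of the family is $J=\min_i w(\{i\},[n])$.

Thus $\deg(P)$ is the least unification degree met when each internal node unifies the terms at its children. By transitivity,

$$\deg(P)\le w(C,D)\quad\text{for all clusters }C\subseteq D\text{ of }P.\tag{2}$$

In particular $0<\deg(P)\le J$.

## 3. The type of a fuzzy signature

In this section we define forks and gaps, and show what their absence means for plans.

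**Definition 3.1 (Fork).** A *fork at level $\beta$* is a triple of sorts $(x,a,b)$ such that $x\ne\bot$, $x\le_\beta a$ and $x\le_\beta b$, and, with $m=a\sqcap b$,

$$R(x,m)\wedge R(m,a)\wedge R(m,b)<\beta .$$

**Definition 3.2 (Gap).** A *gap at level $\beta$* is a triple of sorts $(x,y,z)$ such that:

1. $x\ne\bot$, $x\le_\beta y$ and $x\le_\beta z$;
2. $y\le z$, but $y\not\le_\beta z$;
3. $z$ is the GLB of $T=\{t: y\le_\beta t\text{ and }z\le_\beta t\}$.

Every gap is a fork at the same level. A signature has *type I* if it has no fork at any level, *type III* if it has a gap at some level, and *type II* otherwise. Only the positive values of $R$ need to be tried as levels, so the type can be computed in time polynomial in $|\mathcal S|$.

**Example 3.3 (The three types).** We describe $R$ as the reflexive and max-min transitive closure of a weighted graph, leaving $\bot$ and $\top$ implicit.

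- Take edges of weight $1$ from *slasher* to *horror*, and from *horror* and *thriller* to *movie*. Take an edge of weight $0.5$ from *slasher* to *thriller*. This fragment of [1, Figure 1] has type I.
- Add *giallo*, with edges of weight $1$ to *slasher* and *thriller*. Now (*giallo*, *slasher*, *thriller*) is a fork at level $1$. The only candidate for a gap has $T=\{\textit{movie},\top\}$, whose GLB is not *thriller*. The type is II.
- Add *suspenseful*, with edges of weight $1$ from *slasher* and *thriller*. Since $\textit{movie}\sqcap\textit{suspenseful}=\textit{thriller}$, the fork becomes a gap. The type is III. ▷

The lattice in the unification example of [1, Section 6] also has a fork, namely $(q,u,v)$ at level $0.5$.

**Theorem 3.4 (Order independence).** The following are equivalent.

1. The signature has no fork.
2. Every plan for every consistent family has degree $J$.
3. For every consistent family, all plans have the same degree.
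4. Every consistent family has some plan of degree $J$.
5. For all normal terms $\psi,\psi_1,\psi_2$ with $\psi_1,\psi_2$ unifiable,
$$R(\psi,\psi_1)\wedge R(\psi,\psi_2)=R(\psi,\psi_1\sqcap\psi_2)\wedge\deg(\psi_1,\psi_2).$$

If there is a fork, then (3) and (4) already fail for families of three terms.

In the presence of forks, one may still hope to evaluate a plan one cluster at a time. Define

$$\kappa(C)=w(C,[n])\wedge\min_{i\in C}w(\{i\},C).$$

**Theorem 3.5 (Degrees determined by clusters).** The following are equivalent.

1. The signature has no gap.
2. For every consistent family and every plan $P$, $\deg(P)$ is the minimum of $\kappa$ over the clusters of $P$.
3. For every consistent family there is some function on subsets of $[n]$ whose minimum over the clusters of $P$ is $\deg(P)$, for every plan $P$.

If there is a gap, then (3) already fails for a family of four terms.

## 4. Encoding constraints on plans

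In this section we show how much a single fork or gap can express. A Boolean circuit with $n$ inputs is regarded as a predicate on subsets of $[n]$.

A *wiring diagram* consists of finitely many *terminals*, each with a sort, and finitely many *links*. A link joins two terminals and carries a monotone circuit. For nonempty $C\subseteq[n]$, let $s_C(v)$ be the GLB of the sorts of the terminals connected to $v$ by links whose circuits accept $C$, including $v$ itself. We require $s_{[n]}(v)\ne\bot$.

**Lemma 4.1 (Wiring).** From a wiring diagram one can construct in polynomial time a consistent family of $n$ terms such that, for all $\emptyset\ne C\subseteq D$,

$$w(C,D)=\min_v R(s_D(v),s_C(v)),$$

where $v$ ranges over the terminals.

Our diagrams are disjoint unions of *switches*. A switch is controlled by a *stage function*, a monotone integer-valued function $\sigma$ on subsets whose predicates $\sigma(C)\ge j$ are given by monotone circuits.

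**Definition 4.2 (Switches).**

- The *fork switch* of $(x,a,b)$ has stages $0,1,2$ and three terminals of sorts $a,b,x$. The first two are linked from stage $1$ on, and all three at stage $2$.
- The *gap switch* of $(x,y,z)$ has stages $0,1,2,3$, one terminal for each sort in $T$, and two further terminals of sorts $y$ and $x$. The terminals of $T$ are linked together from stage $1$ on. They are linked to the $y$-terminal from stage $2$ on, and to the $x$-terminal at stage $3$.

For stages $i\le j$, let $\mathrm{cost}(i,j)$ be the minimum, over the terminals of the switch, of $R(\text{sort at stage }j,\text{ sort at stage }i)$. By Lemma 4.1, $w(C,D)$ is the minimum of $\mathrm{cost}(\sigma(C),\sigma(D))$ over all switches. Always $\mathrm{cost}(i,i)=1$. For a fork switch,

$$\mathrm{cost}(0,1)=R(m,a)\wedge R(m,b),\quad \mathrm{cost}(1,2)=R(x,m),\quad \mathrm{cost}(0,2)=R(x,a)\wedge R(x,b).\tag{3}$$

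In a gap switch, the terminal of $t\in T$ has sorts $t,z,y,x$ at the four stages, and the $y$-terminal changes only from $y$ to $x$. Definition 3.2 and the transitivity of $\le_\beta$ give

$$\mathrm{cost}(i,j)<\beta\iff(i,j)=(1,2).\tag{4}$$

**Theorem 4.3 (Realizing constraints on clusters).** Let $(x,a,b)$ be a fork at level $\beta$. Put $\beta_0=R(x,m)\wedge R(m,a)\wedge R(m,b)$ and $\beta_1=R(x,a)\wedge R(x,b)$, so that $\beta_0<\beta\le\beta_1$. Given $n\ge3$ and any circuit $\Gamma$, call $C$ *forbidden* if $2\le|C|\le n-1$ and $\Gamma$ accepts $C$. One can construct in polynomial time a consistent family in which a plan has degree $\beta_0$ if it has a forbidden cluster, and degree $\beta_1$ otherwise.

For $n=3k$, a *split* is a pair $(A,D)$ with $1\in A\subset D\subset[n]$, $|A|=k$ and $|D|=2k$. A plan *uses* this split if $D$ is a child of the root and $A$ is a child of $D$. Every split is used by some plan.

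**Theorem 4.4 (Realizing constraints on splits).** Suppose that there is a gap at level $\beta$. Given $n=3k$ and pairs of circuits $(\Gamma_j,\Delta_j)$, one can construct in polynomial time a consistent family with the following property. A plan has degree at least $\beta$ if and only if it uses a split $(A,D)$ such that there is no $j$ for which $\Gamma_j$ accepts $A$ and $\Delta_j$ accepts $D$.

## 5. Complexity of optimal plans

In this section we study the *best degree*, the maximum of $\deg(P)$ over all plans. The problem BEST PLAN asks, given a consistent family and a level $\beta$, whether the best degree is at least $\beta$.

**Theorem 5.1 (Algorithms).** The best degree can be computed in time $L^{O(1)}$ for type I, $2^nL^{O(1)}$ for type II, and $3^nL^{O(1)}$ for type III. The best degree of a sequential plan can be computed in time $2^nL^{O(1)}$ for every type.

**Theorem 5.2 (Hardness).** For every signature of type II or III:

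1. BEST PLAN and its restriction to sequential plans are NP-complete, even for coreference-free terms that use one feature.
2. Deciding whether all plans for a given consistent family have the same degree is coNP-complete.

To separate types II and III, we count *degree queries*. Such a query specifies $\emptyset\ne C\subsetneq D\subseteq[n]$ and returns $w(C,D)$. The algorithm knows $n$ and the signature, but has no other access to the terms. Unifying $\psi_A$ with $\psi_B$ reveals the degrees $w(A,A\cup B)$ and $w(B,A\cup B)$. The model therefore covers every search procedure that unifies inputs and earlier results and is guided only by degrees.

**Theorem 5.3 (Query complexity).** The number of degree queries needed to compute the best degree is:

1. at most $n$ for type I;
2. $O(n2^n)$ and $\Omega(2^n/\sqrt n)$ for type II;
3. $O(3^n)$ and $\Omega(3^n/n)$ for type III.

The upper bounds are deterministic. The lower bounds hold for randomized algorithms with error at most $1/3$, on terms of size polynomial in $n$.

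For algorithms that may inspect the terms, we give reductions instead.

**Theorem 5.4 (Consequences of faster algorithms).** Suppose that BEST PLAN can be solved in time $\lambda^nL^{O(1)}$ for some fixed signature and some $\lambda\ge1$.

1. If the type is II or III, then satisfiability of circuits $\varphi$ with $N$ inputs can be decided in time $\lambda^N|\varphi|^{O(1)}$.
2. If the type is III and $\lambda<3$, then for some $\delta>0$ satisfiability of CNF formulas $\varphi$ with $N$ variables and unbounded clause width can be decided in time $(2-\delta)^N|\varphi|^{O(1)}$.

The unbounded width matters. Algorithms announced in 2026 refute the Exponential Time Hypothesis and its strong form for fixed clause width [17]. They are not known to give such a speedup for unrestricted CNF formulas [18].

## 6. Conclusion

We have classified finite fuzzy OSF signatures with at least two features by the behavior of repeated unification. Forks are exactly what makes the degree depend on the plan. Gaps are exactly what prevents it from being evaluated one cluster at a time. The resulting bases $2$ and $3$ are optimal in the query model. For unrestricted algorithms their optimality is conditional, in the sense of Theorem 5.4.

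The lower bounds of Theorems 5.3 and 5.4 use coreference and two features. Without either, the problem remains NP-complete for types II and III, but we do not know the best exponential bound.

## Appendix A. Table of symbols

| Symbol | Meaning |
|---|---|
| $R$, $\le$, $\le_\beta$ | fuzzy subsumption, its support, its cut at $\beta$ |
| $\sqcap$, $\wedge$ | GLB, minimum |
| $\psi_C$, $s_C(X)$ | unifier of the terms indexed by $C$, sort of $X$ in it |
| $w(C,D)$ | degree to which $\psi_D$ is subsumed by $\psi_C$ |
| $\deg(P)$, $J$, $\kappa(C)$ | degree of a plan, joint degree, score of a cluster |
| $n$, $L$ | number of terms, their total size |

## Appendix B. Proofs for Section 3: The type of a fuzzy signature

**Proof of Theorem 3.4.** *(1) implies (2).* Put $\beta=J$. Take an arc $(C,D)$ and a tag $X$ of a term indexed by $C$. Let $x=s_{[n]}(X)$, $y=s_D(X)$ and $z=s_C(X)$, so that $\bot\ne x\le y\le z$.

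By the definition of $J$, we have $x\le_\beta t$ for the original sort $t$ of every tag in the $\sim_{[n]}$-class of $X$. As there is no fork, the set $\{t:x\le_\beta t\}$ is closed under $\sqcap$. It therefore contains $y$ and $z$. Since $(x,y,z)$ is not a fork and $y\sqcap z=y$, we get $y\le_\beta z$. By equation (1), $\deg(P)\ge J$. The reverse inequality is (2) of Section 2.

*(2) implies (3), (4) and (5).* The first two are immediate. In (5), both sides vanish unless $\psi$ is subsumed by both $\psi_1$ and $\psi_2$ with positive degree. In that case the family $(\psi_1,\psi_2,\psi)$ is consistent and its unifier is equivalent to $\psi$. The left side is its joint degree, and the right side is the degree of the plan $((1,2),3)$.

*A fork $(x,a,b)$ at level $\beta$ refutes (3), (4) and (5).* Consider the one-tag terms of sorts $a,b,x$. Unifying $a$ and $b$ first gives degree less than $\beta$, while unifying $x$ and $a$ first gives degree at least $\beta$. This refutes (3) and (5).

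For (4), take three terms that are $f$-paths of three tags, with sort sequences

$$(x,a,b),\qquad(b,x,a),\qquad(a,b,x).$$

Their unifier has sorts $(x,x,x)$, so $J\ge\beta$. Any two of them have the sorts $a$ and $b$ at some common position. Whichever two are unified first, the plan has degree at most $R(m,a)\wedge R(m,b)\wedge R(x,m)<\beta$. ∎

**Proof of Theorem 3.5.** *(1) implies (2).* Let $\beta>0$ be the minimum of $\kappa$ over the clusters of $P$. Inequality (2) gives $\deg(P)\le\beta$.

Conversely, take an arc $(C,D)$ and a tag $X$, and define $x,y,z$ as in the previous proof. Let $T_0$ be the set of original sorts in the $\sim_C$-class of $X$, so that $z$ is the GLB of $T_0$. From $\kappa(C),\kappa(D)\ge\beta$ we obtain

$$x\le_\beta y,\qquad x\le_\beta z,\qquad y\le_\beta t\ \text{ and }\ z\le_\beta t\quad(t\in T_0).$$

Thus $T_0$ is contained in the set $T$ of Definition 3.2. Since $z$ is a lower bound of $T$ and the GLB of $T_0$, it is the GLB of $T$. As $(x,y,z)$ is not a gap, $y\le_\beta z$. Hence $\deg(P)\ge\beta$.

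*(2) implies (3)* trivially.

*A gap at level $\beta$ refutes (3).* We use Lemma 4.1, whose proof is independent of this theorem. Take $n=4$ and one gap switch. Its stage is $3$ on $[4]$, $2$ on all triples, $1$ on $\{1,2\}$, and $0$ elsewhere.

By equation (4), the plans $((1,2),(3,4))$ and $(((1,3),2),4)$ have degree at least $\beta$, while $(((1,2),3),4)$ has smaller degree. Every cluster of the third plan occurs in one of the first two. So no function on subsets has the required minima. ∎

## Appendix C. Proofs for Section 4: Encoding constraints on plans

**Proof of Lemma 4.1.** Propagate constants in the circuits. Discard links that are constantly false, and replace constant truth by the OR of all inputs, which is harmless on nonempty sets. Combine the circuits into one, with binary AND and OR gates. We count the $n$ inputs as gates.

A *use* of a gate is an occurrence as an argument of another gate or as the condition of a link. By inserting unary OR gates, we may assume that each gate has at most two uses. Assign distinct features from $\{f,g\}$ to the uses of each gate.

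*A common graph.* The graph $H$ contains the terminals, two nodes $p_c,q_c$ for each gate $c$, and a third node $r_c$ if $c$ is an AND gate. Each use has a *target pair*:

- $(p_d,q_d)$, for an argument of an OR gate $d$;
- $(p_d,r_d)$ or $(r_d,q_d)$, for the first or second argument of an AND gate $d$;
- the two ends of the link, for the condition of a link.

If a use of $c$ has feature $e$ and target pair $(u,v)$, add $e$-edges from $p_c$ to $u$ and from $q_c$ to $v$. Finally, add a new $g$-path whose $j$-th node has an $f$-edge to the $j$-th of the nodes already constructed. Its first node is the root. All nodes other than terminals have sort $\top$.

*Its congruences.* Let $\theta_C$ be the least congruence on $H$ containing $(p_i,q_i)$ for all $i\in C$. Let $\theta$ be the equivalence relation generated by these pairs and by the target pairs of all uses of gates that are true on $C$. We claim that $\theta_C=\theta$.

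Every nontrivial class of $\theta$ consists of terminals or of nodes belonging to one gate. From the list of target pairs, $p_c\,\theta\,q_c$ holds exactly when $c$ is true on $C$. Terminals and the nodes $r_c$ have no outgoing edges. So two distinct equivalent nodes that both have outgoing edges are $p_c,q_c$ for a true gate $c$. Their successors form target pairs and are equivalent. Hence $\theta$ is a congruence, and $\theta_C\subseteq\theta$.

Conversely, induction along the circuit shows that $\theta_C$ contains $(p_c,q_c)$ for each true gate, and hence the target pairs of its uses. This proves the claim.

In $H/\theta_C$, with each class labeled by the GLB of its sorts, the class of a terminal $v$ therefore has sort $s_C(v)$. All other classes have sort $\top$.

*The terms.* Let $\psi_i$ be a fresh copy of $H/\theta_{\{i\}}$, and write $v_i$ for the class of the node $v$ in this copy. We show that $\psi_C$ is isomorphic to $H/\theta_C$.

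The map sending $v_i$ to the $\theta_C$-class of $v$ is well defined for $i\in C$. Its kernel is a congruence identifying the roots. Thus $u_i\sim_C v_j$ implies $u\,\theta_C\,v$.

In the other direction, induction along a path from the root gives $v_i\sim_C v_j$ for every node $v$ and all $i,j\in C$. Consequently the relation $u_i\sim_C v_i$ on nodes $u,v$ does not depend on $i\in C$. It is a congruence on $H$ containing every $\theta_{\{i\}}$ with $i\in C$, so it contains $\theta_C$.

The two quotients therefore have the same classes and edges. They have the same sorts by associativity of $\sqcap$. The family is consistent, and equation (1) gives the formula for $w$. Each term has size linear in that of the diagram and $n$. ∎

We also need Berkowitz's construction [10], which we recall with its proof.

**Lemma C.1 (Slices).** Given a circuit $\Gamma$ and $1\le k\le n$, one can construct in polynomial time a monotone circuit for the predicate

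$$\Gamma^{(k)}(C):\quad |C|>k,\ \text{ or }\ |C|=k\text{ and }\Gamma\text{ accepts }C.$$

*Proof.* Thresholds have monotone circuits of polynomial size, by the usual counting recurrence. Push the negations of $\Gamma$ to the inputs, at most doubling its size. Replace each literal $i\notin C$ by $|C\setminus\{i\}|\ge k$. The resulting monotone circuit $\Gamma'$ agrees with $\Gamma$ on sets of size $k$. Output $(\Gamma'(C)\text{ and }|C|\ge k)$ or $|C|\ge k+1$. ∎

**Proof of Theorem 4.3.** For each $k=2,\dots,n-1$, take a fork switch whose stage is

- $2$ on sets of size greater than $k$;
- $1$ on forbidden sets of size $k$;
- $0$ on all other sets.

Lemma C.1 supplies the monotone circuits. Apply Lemma 4.1 to the union of these switches.

In each switch the leaves have stage $0$ and the root has stage $2$. If a plan has no forbidden cluster, stage $1$ never occurs, so by equation (3) its degree is $\beta_1$.

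If it has a forbidden cluster of size $k$, then in switch $k$ this cluster has stage $1$, its children have stage $0$, and its parent has stage $2$. The degree is then at most $\mathrm{cost}(0,1)\wedge\mathrm{cost}(1,2)=\beta_0$. No cost is smaller than $\beta_0$. ∎

**Proof of Theorem 4.4.** The gap is also a fork at level $\beta$. Use the switches from the proof of Theorem 4.3 to forbid all sets of size strictly between $k$ and $2k$ or strictly between $2k$ and $3k$, and all sets of size $2k$ that omit $1$.

Suppose that a plan has no forbidden cluster. The larger child $D$ of the root has size at least $3k/2$, hence exactly $2k$, and it contains $1$. A largest child of $D$ has size at least $k$ and less than $2k$, hence exactly $k$. So the plan uses a split. Conversely, a plan that uses a split has no forbidden cluster.

For each $j$, add a gap switch with the following stage function.

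| Size of $C$ | Stage |
|---|---|
| less than $k$ | $0$ |
| $k$ | $1$ if $1\in C$ and $\Gamma_j$ accepts $C$, otherwise $0$ |
| strictly between $k$ and $2k$ | $1$ |
| $2k$ | $2$ if $\Delta_j$ accepts $C$, otherwise $3$ |
| greater than $2k$ | $3$ |

The predicates "stage at least $1$" and "stage at least $3$" are slices, and "stage at least $2$" is a threshold. So Lemmas C.1 and 4.1 apply.

In a plan using $(A,D)$, only $A$ can have stage $1$ in this switch, and only $D$ can have stage $2$. By equation (4), the switch lowers the degree below $\beta$ exactly when $\Gamma_j$ accepts $A$ and $\Delta_j$ accepts $D$. ∎

## Appendix D. Proofs for Section 5: Complexity of optimal plans

**Proof of Theorem 5.1.** Each value $w(C,D)$ is computable in polynomial time. For type I, the best degree is $J$ by Theorem 3.4.

In general, put $V(\{i\})=1$ and, for $|D|\ge2$,

$$V(D)=\max_{\emptyset\ne A\subsetneq D}\ V(A)\wedge V(D\setminus A)\wedge w(A,D)\wedge w(D\setminus A,D).$$

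The best degree is $V([n])$, and the recurrence involves fewer than $3^n$ pairs $(A,D)$. For sequential plans, restrict $A$ to singletons, which leaves at most $n2^n$ pairs.

For type II, compute $\kappa$ on all nonempty sets and try each positive value $\beta$ of $R$. Call $D$ *feasible* if $\kappa(D)\ge\beta$ and $D$ is a singleton or a disjoint union of two feasible sets. By Theorem 3.5, the best degree is at least $\beta$ exactly when $[n]$ is feasible.

We find the feasible sets in order of size. Let $F$ be the indicator function of the feasible sets of size less than $k$, with $F(\emptyset)=0$. A set $D$ of size $k$ is a disjoint union of two feasible sets exactly when

$$\sum_{A\subseteq D}F(A)F(D\setminus A)>0.$$

Fast subset convolution [11] evaluates these sums for all $D$ with $O(n^22^n)$ operations on integers of $O(n)$ bits. There are at most $n$ rounds. ∎

**Proof of Theorem 5.2.** The degree of a given plan is computable in polynomial time, which gives membership in NP and coNP, respectively. Fix a fork $(x,a,b)$ at level $\beta$.

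*(1)* A *rule* $(i,j;Z)$ consists of two distinct indices and a nonempty set $Z$ of other indices. A cluster *violates* it if it contains $i$ and $j$ and is disjoint from $Z$.

Given a list of rules, let each term be an $f$-path with one position per rule. At the position of $(i,j;Z)$, give sort $a$ to term $i$, sort $b$ to term $j$, sort $x$ to the terms in $Z$, and sort $\top$ to the others. This family is consistent, and its unifier has sort $x$ everywhere.

A violating cluster has sort $m$ at that position. By inequality (2), the plan then has degree at most $R(m,a)\wedge R(m,b)\wedge R(x,m)<\beta$. If no cluster violates a rule, every change of sort along an arc starts from $\top$, or goes from $a$ or $b$ to $x$. The degree is then at least $\beta$.

Given a CNF formula with nonempty clauses, take as indices its literals, both positive and negative, and two new symbols $o,u$. Use the rules

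- $(i,j;\{o\})$ for all distinct $i,j\ne o$;
- $(\ell,\neg\ell;\{u\})$ for each variable $\ell$;
- $(o,u;K)$ for each clause $K$.

In a plan without violations, all clusters other than leaves contain $o$. The plan is therefore sequential and starts from $o$. The literals added before $u$ contain no complementary pair and meet every clause, so the formula is satisfiable.

Conversely, given a satisfying assignment, start from $o$ and add the true literals, then $u$, then the rest. This violates no rule.

*(2)* Given a circuit $\varphi$ with $N$ inputs, use the indices $[N]\cup\{o,u,v\}$. By Theorem 4.3, forbid the sets $C$ that contain $o$ and $u$, omit $v$, and for which $\varphi$ accepts $C\cap[N]$.

A sequential plan starting from $v$ has degree $\beta_1$. Every nonempty set is a cluster of some plan, so a plan of degree $\beta_0$ exists exactly when $\varphi$ is satisfiable. ∎

**Proof of Theorem 5.3.** The upper bounds follow by querying, respectively, the values that define $J$, those that define $\kappa$, and all values of $w$.

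For each lower bound we construct a *base family* with best degree below $\beta$, and $Q$ *variants* with best degree at least $\beta$. Each query will distinguish at most one variant from the base family.

This suffices. For each variant, an algorithm with error at most $1/3$ must, when run on the base family, ask a distinguishing query with probability at least $1/3$. Otherwise its output distributions on the two families would differ by less than $1/3$. Summing over the variants, it asks at least $Q/3$ queries in expectation.

*Type II.* Let $n\ge4$ and $k=\lceil n/2\rceil$, and use the construction of Theorem 4.3. The base family forbids every set of size $k$, and every set of size between $2$ and $n-1$ that omits $1$. A plan avoiding the latter sets is sequential and has a cluster of each size. So every plan has degree below $\beta$.

For each $k$-set $C^*$ containing $1$, form a variant by permitting $C^*$. It has a sequential plan of degree at least $\beta$. The stage functions change only at $C^*$, so a query $(C,D)$ distinguishes this variant only if $C^*\in\{C,D\}$. At most one of $C,D$ has size $k$. Thus $Q=\binom{n-1}{k-1}=\Omega(2^n/\sqrt n)$.

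*Type III.* Let $n=3k$, and use the construction of Theorem 4.4. Write $\mathbf 0,\mathbf 1$ for the constant circuits. The base family uses the four pairs

$$(\mathbf 0,\mathbf 0),\quad(\mathbf 0,\mathbf 1),\quad(\mathbf 1,\mathbf 0),\quad(\mathbf 1,\mathbf 1).$$

The last pair excludes every split. For each split $(A^*,D^*)$, form a variant by replacing that pair with the two pairs

$$(A\ne A^*,\ \mathbf 1)\qquad\text{and}\qquad(\mathbf 1,\ D\ne D^*).$$

Plans using $(A^*,D^*)$ then have degree at least $\beta$.

Consider a query $(C,D)$. At most one of its two sets has size $k$, and at most one has size $2k$. Hence the stages of any of these gap switches on $C$ and $D$ coincide with those of one of the four constant switches.

If $(C,D)\ne(A^*,D^*)$, then $A^*$ or $D^*$ does not occur in the query. At least one of the two new switches then has the same stages as the switch $(\mathbf 1,\mathbf 1)$. The other three constant switches, and all the fork switches, are present in both families. So both families give the minimum of the same set of costs.

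Only the query $(A^*,D^*)$ can therefore distinguish this variant. By Stirling's formula,

$$Q=\frac{(3k)!}{3\,(k!)^3}=\Omega(3^n/n).$$

For other values of $n$, add one or two copies of the term $X:\top$. This preserves the best degree, and a query on the enlarged family is answered by at most one query on the original. All circuits used have size polynomial in $n$, and hence so do the terms. ∎

The last proof requires an encoding in which $A$ determines half of an assignment and $D$ determines the other half.

**Lemma D.1 (Encoding by nested sets).** Let $16<\rho<27$. For every sufficiently large $h$, with $\tau=\lfloor\frac h2\log_2\rho\rfloor$, there are maps $\chi$ and $\chi'$ from the $h$-subsets and the $2h$-subsets of $[3h]$, respectively, to $\{0,1\}^\tau$ such that every pair of strings equals $(\chi(A),\chi'(D))$ for some $A\subset D$.

*Proof.* We use Janson's inequality [19, Theorem 2.14] in the following form. Let $U$ be a random subset of a finite set, with elements included independently. Let $Y$ count the members of a fixed set family that are contained in $U$, and put $\mu=\mathbb E Y$. Let $\Lambda$ be the sum of $\Pr(e\cup e'\subseteq U)$ over ordered pairs of intersecting members, including $e=e'$. Then $\Pr(Y=0)\le\exp(-\mu^2/(2\Lambda))$.

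Put $M=2^\tau$, so that $\rho^{h/2}/2<M\le\rho^{h/2}$. Inclusion between $h$-sets and $2h$-sets defines a regular bipartite graph of degree $d=\binom{2h}{h}\le4^h$. It has $(3h)!/(h!)^3\ge27^h/(3h+1)^2$ edges.

Choose all values of $\chi,\chi'$ independently and uniformly. Fix a pair of strings. Let $U$ consist of the vertices that receive the string prescribed for their side, and let $Y$ count the edges inside $U$. Then

$$\mu\ge\frac{(27/\rho)^h}{(3h+1)^2},\qquad \Lambda\le\mu\left(1+\frac{2d}{M}\right)\le2\mu$$

for large $h$, because $\rho>16$. The pair is thus missed with probability at most $e^{-\mu/4}$. There are $M^2\le27^h$ pairs, and $\mu$ grows exponentially in $h$. A union bound completes the proof. ∎

**Proof of Theorem 5.4.** *(1)* Use the $n=N+3$ indices $[N]\cup\{o,u,v\}$. By Theorem 4.3, forbid a set $C$ with $2\le|C|\le n-1$ if any of the following holds:

- $o\notin C$;
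- $v\in C$ and $u\notin C$;
- $u\in C$, $v\notin C$, and $\varphi$ rejects $C\cap[N]$.

A plan without forbidden clusters is sequential, starts from $o$, and adds $u$ before $v$. The cluster formed when $u$ is added gives a satisfying assignment. Conversely, start from $o$ and add the true variables of a satisfying assignment, then $u$, then $v$, then the rest. This plan has no forbidden cluster. The terms have size polynomial in $|\varphi|$, which gives the stated time bound.

*(2)* Choose $\rho$ with $\max(16,\lambda^3)<\rho<27$. Fix $h$ large enough that Lemma D.1 applies and

$$\alpha=\frac{3h\log_2\lambda}{2\tau}<1.$$

This is possible because the fraction tends to $3\log\lambda/\log\rho$. The maps $\chi,\chi'$ are now fixed finite tables, which we extend arbitrarily to sets of other sizes.

Divide the variables into $\nu=\lceil N/(2\tau)\rceil$ groups of $2\tau$, adding unused variables if necessary. Take the indices $1,2,3$ and, for each group, a block $I$ of $3h$ further indices. Thus $n=3k$ with $k=h\nu+1$.

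A split $(A,D)$ determines an assignment. In the group with block $I$, the first $\tau$ variables are read from $\chi(A\cap I)$ and the others from $\chi'(D\cap I)$.

For each clause $j$, let $\Gamma_j(A)$ say that all its literals read from $A$ are false, and let $\Delta_j(D)$ say the same for $D$. These circuits have polynomial size whatever the width of the clause. The assignment falsifies clause $j$ exactly when both accept.

Every assignment comes from a split. Indeed, Lemma D.1 provides suitable sets $A_I\subset D_I$ in each block, and we may take

$$A=\{1\}\cup\bigcup_I A_I,\qquad D=\{1,2\}\cup\bigcup_I D_I.$$

Theorem 4.4 therefore yields, in polynomial time, a family whose best degree is at least $\beta$ exactly when $\varphi$ is satisfiable. Since $n=3hN/(2\tau)+O(1)$, we have $\lambda^n=O(2^{\alpha N})$ with $\alpha<1$. ∎
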